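\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{\textbf{On the High-Resolution Capacity of Molecular Communications with FET-Based Receiver under $1/f$ Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Field effect transistor (FET) biosensors are leading candidates for the receiver of a molecular communication (MC) link. Their current moves by a step $\Delta$ whenever one of $N$ receptors binds or releases a ligand, and it is corrupted by flicker noise of spectrum $A/|f|$. Existing capacity expressions keep one sample per slot or assume a noiseless readout. In this paper, we treat the whole link in continuous time, with a peak-limited transmitter, Fickian diffusion, independent two-state receptors, Gaussian flicker and thermal noise, and no feedback. Let $W$ be the smallest of the peak binding rate $b$, the inverse diffusion time and the noise corner frequency. We fix $N$, the receptor kinetics and $\theta=\Delta/(2\pi\sqrt A)$, and let $W\to\infty$ with $\log\log b=o(\log W)$. We prove that the capacity is $(\Lambda+o(1))\log W$ nats per second, with an explicit $\Lambda$ for every $N$ and $\theta$. It is attained to leading order by coding in the timing of binding bursts. For fixed $b$, we prove that the capacity is at most of order $\min\{N,N\theta,N^2\theta^2\}$, and that this order is attained when diffusion spreading and thermal noise are absent.
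\end{abstract}

\section{Introduction}

In molecular communication (MC), a transmitter releases ligands into a fluid and a receiver infers the message from their binding to its receptors. A receiver built from a silicon nanowire (SiNW) field effect transistor (FET) converts the charge of the bound ligands into a current \cite{KuscuDesign}, \cite{KuscuModel}. Three effects limit such a link. Diffusion spreads the signal, a bound receptor is blind until it releases its ligand, and the transistor adds $1/f$ noise. Each of them has memory.

Kuscu and Akan \cite{Kuscu2016} asked how the capacity depends on the physical parameters of this receiver. They obtained an approximate closed form for a memoryless model, in which the receptors are at equilibrium and are sampled once per slot. Related per-symbol expressions appear in \cite{Einolghozati}, and more recently in \cite{Flexure}, \cite{Maitra}. A second line of work keeps the dynamics and idealizes the readout. It includes the Poisson channel \cite{Kabanov}, \cite{Wyner}, diffusion with memory \cite{Pierobon}, and timing channels with perfectly measured arrivals \cite{Farsad}. The closest results are those of Thomas and Eckford \cite{TE1}, \cite{TE2}. They found the capacity of independent two-state receptors in the limit of short time steps, when the concentration is controlled directly and the occupancy is observed exactly. To our knowledge, no matching upper and lower bounds are available when binding kinetics and $1/f$ noise are present together.

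In this paper, we obtain such bounds for the continuous-time version of the model in \cite{Kuscu2016}. Let $N$ be the number of receptors, $k$ their unbinding rate, and $\theta$ the single-ligand current step normalized by the flicker noise. Let $W$ be the time resolution of the link, i.e., the smallest of the peak binding rate $b$, the inverse diffusion time and the noise corner frequency. Without background ligands, our main result reads
\begin{equation}
C=(1+o(1))\,\log W\cdot\sup_{\tau>0}\frac{\E\min\{1,\ \theta^2\,\Bin(N,1-e^{-k\tau})^2\}}{\tau}.
\label{intro}
\end{equation}
It holds for every fixed $N$, $k$ and $\theta$, as $W\to\infty$ with $\log\log b=o(\log W)$. The formula describes a signaling scheme. The transmitter waits a time $\tau$ for $n$ receptors to become free and then binds them all at once. The timing of the resulting step carries $\min\{1,\theta^2n^2\}\log W$ nats. Waiting makes the steps larger but rarer, and \eqref{intro} is the best compromise. The main work is the converse, which shows that no other waveforms or codes do better. We also bound the capacity at fixed $b$, uniformly in $N$ and $\theta$. That bound is tight up to constants when diffusion spreading and thermal noise are absent.

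Several of our tools come from elsewhere. The likelihood ratio of a randomly placed step in $1/f$ noise is a Gaussian multiplicative chaos \cite{Kahane}, by the correspondence with randomized shifts in \cite{Shamov}. The exponent $\min\{1,\theta^2n^2\}$ of one isolated step reflects Kahane's threshold and dimension formula. Our filter bank is the cone construction of \cite{BacryMuzy}, and the fractional moment in Lemma~\ref{fine} is a one-dimensional form of a standard chaos estimate, see e.g.\ \cite{DKRV}. Locating jumps by a conjugate transform goes back to \cite{Lukacs}, and randomly shifted dyadic grids are used as in \cite{Arora}. We prove the estimates that we need.

Section II describes the system. Section III derives the capacity, and Section IV examines its dependence on the receiver parameters. Section V concludes the paper.

\section{MC System Model}

The transmitter (TX) is a point source at distance $d$ from the receiver (RX), in an unbounded three-dimensional medium with diffusion coefficient $D$. From time $0$ on, it releases ligands at any measurable rate between $0$ and $r_{\max}$. TX and RX share a clock, and there is no feedback. As in \cite{Kuscu2016}, the concentration obeys Fick's equation, is the same at all receptors, and is not depleted by binding. Multiplying it by the binding constant $k_1$ gives the rate
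\begin{equation}
x(t)=\int_0^t h(t-s)u(s)\,ds,\qquad h(t)=\sqrt{t_d/\pi}\;t^{-3/2}e^{-t_d/t},\qquad 0\le u\le b,
\end{equation}
where $u$ is the rescaled release rate, $t_d=d^2/(4D)$ and $b=k_1r_{\max}/(4\pi Dd)$. The kernel $h$ is a probability density with $\int_t^\infty h\le 2\sqrt{t_d/(\pi t)}$. We allow $t_d=0$, which means $x=u$.

Given the input, the $N$ receptors are independent. A bound receptor becomes free at rate $k>0$. A free receptor binds at rate $a+x(t)$, where $a\ge0$ accounts for background ligands. At time $0$ the receptors are at equilibrium with the background.

We use the following construction, with $\kappa=k+a$. Each receptor has \emph{ticks} at time $0$ and at the points of a Poisson process of rate $\kappa$. A tick is marked ``free'' with probability $k/\kappa$ and ``bound'' otherwise, and it puts the receptor in the marked state. Each receptor also has \emph{hits}, which form a Poisson process of rate $x(t)$ obtained by thinning one of rate $b$. A hit on a free receptor binds it, and we call this a \emph{signal binding}. There is at most one signal binding between consecutive ticks.

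Let $B(t)$ be the number of bound receptors. The output current is
\begin{equation}
Y(t)=\Delta\, B(t)+Z(t),\qquad S(f)=\frac{A}{\max\{|f|,f_L\}}+\frac{A}{f_c},
\end{equation}
where $Z$ is an independent, centered, stationary Gaussian noise with two-sided spectral density $S$. In the notation of \cite{Kuscu2016}, $\Delta=g_{FET}\psi_L$. The first term of $S$ is the flicker noise of that paper, with its cutoff $f_L>0$. The second is thermal noise with corner frequency $f_c\in(0,\infty]$. Since $S$ is not integrable, RX observes the integrals $\int\psi Y$ for $\psi\in L^2[0,T]$. The capacity $C$ is the supremum of the rates achievable with vanishing error probability as $T\to\infty$. Time is in seconds, logarithms are natural, and $\log_+=\max\{\log,0\}$.

We define the normalized step and the time resolution by
\begin{equation}
\theta=\frac{\Delta}{2\pi\sqrt A},\qquad \gamma=\sqrt2\,\theta,\qquad W=\min\{b,\ 1/t_d,\ f_c\}.
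\end{equation}
In the absence of hits, a bound receptor is free $\tau$ seconds later with probability $q(\tau)=(k/\kappa)(1-e^{-\kappa\tau})$. We set
\begin{equation}
\phi(n)=\min\{1,\theta^2n^2\},\qquad \Phi(p)=\E\,\phi(\Bin(N,p)),\qquad \Lambda=\sup_{\tau>0}\frac{\Phi(q(\tau))}{\tau}.
\label{Lambda}
\end{equation}
The function $\Phi$ is nondecreasing and $N$-Lipschitz. Letting $\tau\to0$, and using $q(\tau)\le k\tau$, we get
\begin{equation}
Nk\,\phi(1)\le\Lambda\le Nk. \label{easy}
\end{equation}

\section{Capacity}

We first construct a code and then bound the mutual information of an arbitrary input. In Sections \ref{secach}--\ref{seccap}, the parameters $N,k,a,\theta,f_L$ are fixed. Implied constants may depend on them, but not on $b,t_d,f_c,T$ or the input.

\subsection{Achievable Rate}\label{secach}

Fix $\tau>0$, $\sigma>0$ and $0<\eta<\min\{1,\tau/4\}$. In this subsection, constants may also depend on these three numbers, and $W\to\infty$. Put $L=\log W$, $w=L/W$ and $M=\lfloor\eta/w\rfloor$. Frame $j$ is the interval $[j\tau,(j+1)\tau)$, and its \emph{positions} are $j\tau+\eta+mw$ for $0\le m<M$. A random codeword picks independent uniform positions $U_j$. It sets $u=b$ on each $[U_j,U_j+\sigma/b]$ and $u=0$ elsewhere. We first analyze the stationary system, in which frames and ticks extend over the whole line.

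Since $wb\to\infty$ and $w/t_d\to\infty$, a pulse delivers a mass $\sigma-o(1)$ of $x$ to its own window $[U_j,U_j+w]$, and a mass $o(1)$ elsewhere. By stationarity, the mean number of hits between windows $j-1$ and $j$ is $o(1)$. Hence, outside an event of probability $2Ne^{-\sigma}+o(1)$, every receptor is hit in both windows, there are no hits between them, and there are no ticks inside them. The receptors that bind in window $j$ are then those whose last tick came after $U_{j-1}$ and was marked free. As $U_j-U_{j-1}\ge\tau-\eta$, the number $n_j$ of signal bindings in window $j$ satisfies
\begin{equation}
\E\,\phi(n_j)\ge\Phi(q(\tau-\eta))-2Ne^{-\sigma}-o(1).\label{burst}
\end{equation}

For each position $s$ and each integer $1\le i\le i^*=\lfloor\log(\eta/w)\rfloor$, RX computes
\begin{equation}
R_i(s)=\frac1{\sqrt{2\pi^2A}}\int_{w<|t|<we^i}Y(s+t)\,\frac{dt}t .
\end{equation}
This uses only the frame of $s$. A constant level of $B$ contributes nothing, and a jump of $\pm1$ at time $t'$ contributes
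\begin{equation}
\pm\gamma\log_+\frac{we^i}{\max\{w,|t'-s|\}}.\label{jump}
\end{equation}
With $r=we^i$, the integral has frequency response of modulus $2|\mathrm{Si}(2\pi fr)-\mathrm{Si}(2\pi fw)|$, where $\mathrm{Si}$ is the sine integral. This is $O(|f|r)$ for $|f|<1/r$, it is $O(1/(|f|w))$ for $|f|>1/w$, and it is $\pi+O(1/(|f|r)+|f|w)$ in between. Thermal noise adds $O(1/(wf_c))=O(1)$ to the variance. Thus the noise in $R_i(s)$ has variance at most $i+O(1)$.

For $0\le n\le N$, RX forms the following list of positions in frame $j$:
\begin{equation}
\mathcal L_n=\{s:\ R_i(s)\ge\gamma ni-L^{2/3}\ \text{ for all }1\le i\le i^*\}.
\end{equation}
With probability $1-o(1)$, we have $n_j\le N$ and $U_j\in\mathcal L_{n_j}$. Indeed, by \eqref{jump}, the $n_j$ bindings contribute $\gamma n_ji$ to $R_i(U_j)$, and other bindings contribute nonnegative amounts. Unbindings occur at ticks $t'$, so they subtract at most $\gamma\sum_{t'}\log_+(\eta/|t'-U_j|)$, which has bounded mean. Since $i^*\le L$, a union bound shows that the noise exceeds $-L^{2/3}/2$ for all $i$ with probability $1-o(1)$.

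To bound the list sizes, condition on $B$. Let $i(s)$ be the largest $i\in\{1,\dots,i^*\}$ such that $B$ has no jump within $we^i$ of $s$, and let $i(s)=0$ if there is none. If $i(s)=i\ge1$, then $R_i(s)$ is pure noise, and the Chernoff bound with parameter $\gamma n$ gives
\begin{equation}
\Pr(s\in\mathcal L_n\mid B)\le\exp\big(-\theta^2n^2i+O(L^{2/3})\big).
\end{equation}
This also holds for $i=0$. For $i<i^*$, each jump in the frame accounts for $O(e^i)$ positions with $i(s)=i$. For $i=i^*$, there are at most $M=O(e^i)$ positions. The number of jumps in a frame is at most $N$ plus twice the number of ticks, so it has bounded mean. Therefore
\begin{equation}
\E|\mathcal L_n|\le e^{O(L^{2/3})}\sum_{i=0}^{i^*}e^{(1-\theta^2n^2)i}\le\exp\big((1-\phi(n))L+O(L^{2/3})\big).\label{list}
\end{equation}

Give position $s$ in frame $j$ the score
\begin{equation}
\Xi_j(s)=\log\bigg[\frac1{N+2}\Big(1+\sum_{n:\,s\in\mathcal L_n}\frac M{|\mathcal L_n|}\Big)\bigg].
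\end{equation}
It lies between $-\log(N+2)$ and $\log M$, and the average of $e^{\Xi_j(s)}$ over $s$ is at most $1$. We have $\log M=L-o(L)$. By \eqref{list} and Markov's inequality, $\Xi_j(U_j)\ge\phi(n_j)L-o(L)$ with probability $1-o(1)$. Hence $\bar\Xi=\E\,\Xi_j(U_j)\ge L\,\E\phi(n_j)-o(L)$.

The noise has a spectral density, so it is mixing, and the other sources of randomness are i.i.d.\ across frames. By the ergodic theorem, the average score of the sent codeword tends to $\bar\Xi$. The actual system differs from the stationary one by the ticks at time $0$, and by the absence of hits caused by negative frames. The mean number of those hits in $[0,T]$ is at most $Nb\int_0^T\!\int_t^\infty h(s)\,ds\,dt=o(T)$. Each difference affects one receptor until its next tick. So only $o(T)$ scores change on average, and the same limit holds in probability.

Over $m$ frames, RX accepts a codeword if its total score exceeds $m(\bar\Xi-\epsilon)$. By Markov's inequality, a codeword independent of $Y$ is accepted with probability at most $e^{-m(\bar\Xi-\epsilon)}$. Thus $C\ge\bar\Xi/\tau$. We use \eqref{burst}, let $\sigma\to\infty$ and $\eta\to0$, and optimize over $\tau$. This gives
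\begin{equation}
\liminf_{W\to\infty}\ C/\log W\ \ge\ \Lambda.\label{lower}
\end{equation}

\subsection{A Filter Bank for the $1/f$ Noise}

For the converse, let $T$ be an integer and let $X$ be any random input taking finitely many values. By Fano's inequality, $C\le\limsup_T T^{-1}\sup_X I(X;Y)$.

We often use the fact that a mutual information is at most the mean divergence from any fixed output law, also conditionally. In particular, suppose that $V$ is a random signal $v$ plus independent unit white noise, $\Gamma$ is a discrete variable independent of that noise, and $\hat v$ is a function of $\Gamma$. Then
\begin{equation}
I(v;V)\le H(\Gamma)+\tfrac12\E\|v-\hat v\|^2.\label{F1}
\end{equation}
Also, if $V_2$ depends on $(X,G,V_1)$ only through $v$, the chain rule gives
\begin{equation}
I(X;V_1,V_2\mid G)\le I(X;V_1\mid G)+I(v;V_2).\label{F2}
\end{equation}

Extend $B$ by zero outside $[0,T]$. For $0\le\ell_0<\ell_1$, put $\beta^2=\gamma^2(4/\ell_1+2\pi^2f_L)$, and define
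\begin{equation}
V(t,y)=\gamma\,\frac{B(t)-B(t-y)}y+\xi(t,y)\quad(\ell_0<y<\ell_1),\qquad V_0(t)=\beta B(t)+\xi_0(t),
\end{equation}
where $\xi$ and $\xi_0$ are independent unit white noises. We call $y$ the \emph{scale}. If $\ell_0=0$, then $V$ stands for the family of its restrictions to $y>\epsilon$, $\epsilon>0$.

\begin{lemma}\label{bank}
There is an absolute constant $c_0\ge1$ such that $I(X;Y)\le I(X;V,V_0)$ whenever $\ell_0\le1/(c_0f_c)$.
\end{lemma}
\begin{proof}
The total power gain of the filters is $m(f)=\beta^2+4\gamma^2\int_{\ell_0}^{\ell_1}\sin^2(\pi fy)y^{-2}dy$. The function $\chi(z)=2\pi^{-2}\int_z^\infty\sin^2(\pi y)y^{-2}dy$ is positive and continuous, with $\chi(z)\ge1-2z$ and $z\chi(z)\to\pi^{-2}$ as $z\to\infty$. Hence $\chi(z)\ge1/(1+c_0z)$ for some $c_0\ge1$. Scales above $\ell_1$ would add at most $4\gamma^2/\ell_1$ to the gain, and $2\pi^2\gamma^2=\Delta^2/A$. So
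\[
m(f)\ge\frac{\Delta^2}A\big(f_L+|f|\chi(|f|\ell_0)\big)\ge\frac{\Delta^2}A\Big(f_L+\frac{|f|}{1+|f|/f_c}\Big)\ge\frac{\Delta^2}{S(f)}.
\]
Apply the adjoint filters to $(V,V_0)$, add the outputs, and filter by $\Delta/m(f)$. The result is $\Delta B$ plus stationary Gaussian noise of spectrum $\Delta^2/m\le S$. For $\ell_0=0$ it is obtained as a mean-square limit as $\epsilon\downarrow0$. Adding independent noise of spectrum $S-\Delta^2/m$ simulates $Y$.
\end{proof}

Until Section \ref{secfixed} we take $\ell_1=1$. Then \eqref{F1} gives $I(B;V_0)\le\beta^2N^2T/2=O(T)$. A unit upward step at time $s$ produces in $V$ the signal $g_s(t,y)=\gamma y^{-1}\mathbf 1\{s\le t<s+y\}$. On the scales $y_0<y<y_1$,
\begin{equation}
\langle g_s,g_{s'}\rangle=\gamma^2\int_{y_0}^{y_1}\frac{(y-|s-s'|)_+}{y^2}\,dy=\gamma^2\Big(\log_+\frac{y_1}{\max\{y_0,|s-s'|\}}-\vartheta\Big),\qquad0\le\vartheta\le1.\label{gram}
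\end{equation}
In particular, these inner products are nonnegative.

\subsection{Side Information}

Unbindings produce steps too, but TX does not control their timing. We remove them by giving RX side information of low rate. Assume $W\ge20$. Put $\mu=\max\{2,\log(bt_d)\}$ and $W_1=\min\{b,\mu^2/t_d\}$, with $W_1=b$ if $t_d=0$.

A \emph{gap} $(s,s')$ of a receptor runs from a tick marked free to its next tick, or to $T$ if that comes first. Given the input and the marked ticks, the gaps are independent. The time of the signal binding in a gap has the defective density $x(t)\exp(-\int_s^tx)$.

\begin{lemma}\label{density}
For every input and $0\le s<t$, we have $x(t)e^{-\int_s^tx}\le\min\{b,\ e\max\{W_1,1/(t-s)\}\}$.
\end{lemma}
\begin{proof}
Since $x\le b$, we may assume $W_1=\mu^2/t_d$. The kernel $h$ increases on $(0,t_d/\mu)$, and beyond that interval $h'(t)/h(t)\le t_d/t^2\le W_1$. Also $b\,h(t_d/\mu)\le b\mu^{3/2}e^{-\mu}/t_d\le W_1^2$. Hence $x'=h'*u\le W_1(x+W_1)$. With $\delta=\min\{t-s,1/W_1\}$, it follows that $x\ge x(t)/e-W_1$ on $[t-\delta,t]$. The density is thus at most $x(t)\exp(1-\delta x(t)/e)\le e/\delta$.
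\end{proof}

The side information $G$ consists of the marked ticks and one report for each gap $(s,s')$. If the gap has no signal binding, the report says so. If the binding occurs by time $s+1/W_1$, the report gives its exact time. Otherwise it gives only the interval $[m,m+1)$, $m\in\mathbb Z$, that contains the binding, and we call that binding \emph{hidden}.

The ticks are independent of $X$. As a reference law for a report, choose uniformly among its at most $s'-s+4$ alternatives, and give an exact time a density proportional to $\min\{b,e/(t-s)\}$ on $(s,s+1/W_1]$. This function has integral at most $1+e\log b$. By Lemma~\ref{density}, the likelihood ratio of a report is at most $(s'-s+4)(1+e\log b)$. The gaps have total length at most $NT$, and their mean number is at most $N(1+kT)$. So
\begin{equation}
I(X;G)=O(T\log\log b).\label{genie}
\end{equation}

Let $\mathbf t=\{t_i\}$ be the set of hidden binding times, indexed by their gaps. Let $\alpha_i$ be the probability, given $X$ and the marked ticks, of the report made for gap $i$. Given $(X,G)$, the $t_i$ are independent. Each lies in a known unit interval and has a density
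\begin{equation}
\rho_i\le eW_1/\alpha_i.\label{rho}
\end{equation}
Let $\nu_m$ be $N$ plus the number of ticks in $[m-3,m+4)$. It bounds the number of gaps that meet this interval, and each of its moments is $O(1)$. Since $\alpha\log(1/\alpha)\le1/e$,
\begin{equation}
\E\Big[\sum_{i:\,t_i\in[m-3,m+4)}\log\frac1{\alpha_i}\ \Big|\ X,\text{ticks}\Big]\le3\nu_m.\label{alpha}
\end{equation}

The path $B-\sum_i\mathbf 1_{[t_i,\infty)}$ is determined by $G$. Given $G$, the observation $V$ is therefore equivalent to $\sum_ig_{t_i}+\xi$. Put
\begin{equation}
J=\lceil\log_2\min\{W_1,c_0f_c\}\rceil,\qquad\ell=2^{-J},
\end{equation}
and let $V^{\rm f}$ and $V^{\rm c}$ be the restrictions of $\sum_ig_{t_i}+\xi$ to the fine scales $y<\ell$ and the coarse scales $\ell<y<1$.

\subsection{Fine Scales}

The fine scales contain infinite signal energy. We show that they nevertheless carry a bounded information rate.

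\begin{lemma}\label{fine}
If $\theta<1$ and $\ell\le1/W_1$, then $I(X;V^{\rm f}\mid G)=O(T)$.
\end{lemma}
\begin{proof}
It suffices to treat the scales $\ell e^{-R}<y<\ell$, uniformly in the positive integer $R$. On these scales put
\[
K(s-s')=\langle g_s,g_{s'}\rangle,\qquad\mathcal E(s)=e^{\langle\xi,g_s\rangle-K(0)/2},\qquad\Psi(t)=\frac1\ell\int_{|s-t|<\ell}e^{K(s-t)}\mathcal E(s)\,ds.
\]
Fix $0<p<1-\theta^2$. We first show that $\E\Psi(t)^p=O(1)$. Write $\Psi(t)=\sum_{j=0}^R\Psi_j$. Here $\Psi_j$ comes from $\ell e^{-j-1}\le|s-t|<\ell e^{-j}$ for $j<R$, and $\Psi_R$ comes from $|s-t|<\ell e^{-R}$. Let $\zeta_j$ be the part of $\langle\xi,g_t\rangle$ due to the scales $(\ell e^{-j},\ell)$. It has variance $\gamma^2j$. For $s$ in the $j$th region, \eqref{gram} gives $K(s-t)\le\gamma^2(j+1)$ and $\mathrm{Cov}(\zeta_j,\langle\xi,g_s\rangle)\ge\gamma^2(j-1)$. Hence $\E[\mathcal E(s)e^{-\zeta_j}]=O(e^{-\theta^2j})$ and $\E[\Psi_je^{-\zeta_j}]=O(e^{-(1-\theta^2)j})$. By H\"older's inequality,
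\[
\E\Psi_j^p\le\big(\E[\Psi_je^{-\zeta_j}]\big)^p\big(\E e^{p\zeta_j/(1-p)}\big)^{1-p}=O\Big(\exp\Big[-pj\Big(1-\frac{\theta^2}{1-p}\Big)\Big]\Big).
\]
These bounds are summable and $z\mapsto z^p$ is subadditive, which proves the claim.

Given $(X,G)$, the likelihood ratio of $V^{\rm f}$ against pure noise is
\[
\int\exp\Big(\big\langle V^{\rm f},\textstyle\sum_ig_{s_i}\big\rangle-\frac12\big\|\sum_ig_{s_i}\big\|^2\Big)\displaystyle\prod_i\rho_i(s_i)\,ds_i .
\]
As $K\ge0$, dropping the cross terms of the squared norm can only increase it. At the actual observation it is thus at most $\prod_iF_i$, where
\[
F_i=\int\rho_i(s)\,\mathcal E(s)\exp\Big(\sum_jK(s-t_j)\Big)ds.
\]
Consequently, $I(X;V^{\rm f}\mid G)\le\E\sum_i\log F_i$.

Suppose $t_i\in[m,m+1)$. Only hidden times in $[m-1,m+2)$ affect $F_i$, and the following sums run over those times. Put $P_m=\gamma^2\sum_{j\ne j'}\log_+(2\ell/|t_j-t_{j'}|)$. If $t_j$ is the hidden time nearest to $s$, then $|s-t_{j'}|\ge|t_j-t_{j'}|/2$ for all $j'$, so $\sum_{j'\ne j}K(s-t_{j'})\le P_m$. With \eqref{rho} and $W_1\le1/\ell$, this gives
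\[
F_i\le e^{P_m}\Big(\int\rho_i\mathcal E+\frac e{\alpha_i}\sum_j\Psi(t_j)\Big).
\]
The integral has mean $1$ over the noise. Jensen's inequality and the $p$th moment bound give
\[
\E_\xi\log F_i\le P_m+\log(e/\alpha_i)+p^{-1}\log(1+O(\nu_m)).
\]
By independence and \eqref{rho}, $\Pr(|t_j-t_{j'}|<2\ell e^{-z}\mid X,G)\le4e^{1-z}/\alpha_j$. So each logarithm in $P_m$ has conditional mean at most $\log(1/\alpha_j)+O(1)$. Now sum over the at most $\nu_m$ indices with $t_i\in[m,m+1)$ and use \eqref{alpha}. The mean contribution is at most $O(\E\nu_m^3)=O(1)$. There are $T$ values of $m$.
\end{proof}

\subsection{Coarse Scales}

At each scale, we bound a large cluster of bindings by the entropy of its location and a small cluster by its energy. Let $\omega$ be an independent uniform point of $[0,1)$. Let $\mathcal D_j$ be the partition into the level-$j$ intervals $\omega+2^{-j}[m,m+1)$, $m\in\mathbb Z$. Write $n_Q$ for the number of hidden times in an interval $Q$.

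\begin{lemma}\label{coarse}
For every $\theta>0$,
\[
I(\mathbf t;V^{\rm c})\le\log2\,\sum_{j=1}^J\E\sum_{Q\in\mathcal D_j}\phi(n_Q)+O(T\log J).
\]
\end{lemma}
\begin{proof}
Call an interval of level $1,\dots,J$ \emph{heavy} if $\theta n_Q\ge1$, and \emph{light} otherwise. Counts decrease along nested intervals, so $t_i$ lies in a heavy interval exactly at the levels $1,\dots,j_i$, for some $0\le j_i\le J$. Let $\hat t_i$ be the left endpoint of its level-$j_i$ interval. Let $\Gamma$ list the pairs $(j_i,\hat t_i)$ in increasing order of the $t_i$.

Given $\omega$, we encode $\Gamma$ as follows. First give the counts of the level-$0$ intervals in unary. Then, for each point in turn, give $j_i$, the number of its heavy intervals that contain the preceding point, and one binary digit to select each of its remaining heavy intervals. Every heavy interval uses exactly one digit, which is spent by its leftmost point. Hence
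\begin{equation}
H(\Gamma\mid\omega)\le\log2\cdot\E\,\#\{\text{heavy intervals}\}+O(T\log J).\label{ent}
\end{equation}

We apply \eqref{F1} given $\omega$. For $\hat v$ we take the sum over $i$ of $g_{\hat t_i}$ restricted to $2^{-j_i}<y<1$. The residual is $\sum_i(r_i+d_i)$, where $r_i$ is $g_{t_i}$ restricted to $\ell<y<2^{-j_i}$, and $d_i$ is $g_{t_i}-g_{\hat t_i}$ restricted to $2^{-j_i}<y<1$. All these functions are bounded by $\gamma/y$, and $d_i(\cdot,y)$ is supported on a set of length at most $2^{1-j_i}$. Thus $\langle d_i,d_{i'}\rangle$ and $\langle d_i,r_{i'}\rangle$ are at most $2\gamma^2$ in modulus. They vanish if $|t_i-t_{i'}|>2$. The mean number of pairs within distance $2$ is at most $\sum_m\E\nu_m^2=O(T)$, so these terms contribute $O(T)$.

It remains to bound $\frac12\|\sum_ir_i\|^2$. For an ordered pair $(i,i')$, possibly with $i=i'$, put $\delta=|t_i-t_{i'}|$ and $j^*=\min\{J,\log_2(1/\delta)\}$. Let $j^\circ$ be the number of levels among $1,\dots,J$ at which the two points share an interval. By \eqref{gram},
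\[
\tfrac12\langle r_i,r_{i'}\rangle\le\theta^2\log2\,\Big[\big(j^\circ-\max\{j_i,j_{i'}\}\big)_++(j^*-j^\circ)_+\Big].
\]
The first term in the bracket counts the light intervals that contain both points. Its sum over ordered pairs is $\sum_{Q\text{ light}}n_Q^2$. The second term vanishes if $\delta\ge1$. At a level $j\le j^*$, the random shift separates the points with probability $2^j\delta$. So the second term has mean over $\omega$ at most $1+\sum_{1\le j\le j^*}2^j\delta\le3$. Half the mean residual energy is therefore at most $\log2\cdot\E\sum_{Q\text{ light}}\theta^2n_Q^2+O(T)$. Adding \eqref{ent} proves the lemma.
\end{proof}

\subsection{Supply of Free Receptors}

The next bound says that no waveform produces clusters more profitably than periodic saturating pulses.

\begin{lemma}\label{supply}
Fix an input and a partition $0=s_0<\dots<s_n=T$ of mesh at most $\delta$. If $N_m$ is the number of signal bindings in $(s_{m-1},s_m]$, then $\sum_m\E\phi(N_m)\le\Lambda T+O(1+\delta T)$.
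\end{lemma}
\begin{proof}
Let $p_m$ be the probability that a given receptor has a signal binding in $(s_{m-1},s_m]$ and no later tick up to $s_m$. The number of such receptors is $\Bin(N,p_m)$. Every other signal binding is followed by a tick of its receptor within time $\delta$. The mean number of those in $[0,T]$ is at most $\kappa\delta N(1+kT)$. Hence $\sum_m\E\phi(N_m)\le\sum_m\Phi(p_m)+O(\delta T)$.

Let $v_m$ be the probability that, at time $s_m$, the receptor has had a signal binding since its last tick. That tick must be marked free, so $v_m\le k/\kappa$. With $\delta_m=s_m-s_{m-1}$, we have $v_0=0$ and $v_m=e^{-\kappa\delta_m}v_{m-1}+p_m$. Define
\[
z_m=\frac\kappa kv_m+e^{-\kappa s_m},\qquad\tau_m=\delta_m+\frac1\kappa\log\frac{z_m}{z_{m-1}}.
\]
Then $z_m=e^{-\kappa\delta_m}z_{m-1}+\kappa p_m/k$ and $z_m\le1+e^{-\kappa s_m}$. It follows that $\tau_m\ge0$ and
\[
q(\tau_m)=p_m/z_m\ge p_m-p_me^{-\kappa s_m}.
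\]
By \eqref{Lambda}, $\Phi(p_m)\le\Lambda\tau_m+Np_me^{-\kappa s_m}$. The sum of the $\tau_m$ telescopes and is at most $T+\kappa^{-1}\log2$. Each signal binding follows a distinct tick, so $\sum_mp_me^{-\kappa s_m}\le1+\int_0^\infty\kappa e^{-\kappa s}ds=2$.
\end{proof}

\subsection{Capacity Expression}\label{seccap}

We apply Lemma~\ref{supply} to each $\mathcal D_j$, conditionally on $X$ and $\omega$. Since $\phi$ is nondecreasing, Lemma~\ref{coarse} becomes
\begin{equation}
I(\mathbf t;V^{\rm c})\le\Lambda TJ\log2+O(J+T\log J).\label{coarse2}
\end{equation}
As $t_d\le1$, we have $\mu\le\log b$. Thus $J\log2\le\log W+O(\log\log b)$ and $\log J=O(\log\log b)$. There are three cases.

If $c_0f_c\le W_1$, Lemma~\ref{bank} applies with $\ell_0=\ell$, and \eqref{F2} gives
\begin{equation}
I(X;Y)\le I(X;G)+I(\mathbf t;V^{\rm c})+I(B;V_0).\label{sum}
\end{equation}
If $c_0f_c>W_1$ and $\theta<1$, we take $\ell_0=0$. This adds $I(X;V^{\rm f}\mid G)$ to the right side of \eqref{sum}, and that term is $O(T)$ by Lemma~\ref{fine}. If $c_0f_c>W_1$ and $\theta\ge1$, then $\Lambda=Nk$ by \eqref{easy}, and we reveal the hidden times. Using uniform reference laws together with \eqref{rho} and \eqref{alpha},
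\[
I(X;Y)\le I(X;G)+\E\sum_i\log\frac{eW_1}{\alpha_i}\le I(X;G)+N(1+kT)J\log2+O(T).
\]
In every case, we insert \eqref{genie} and \eqref{coarse2} and let $T\to\infty$ to obtain
\begin{equation}
C\le\Lambda\log W+O(\log\log b).\label{upper}
\end{equation}
Together, \eqref{lower} and \eqref{upper} prove the main result.

\begin{theorem}\label{main}
Fix $N\ge1$, $a\ge0$ and $k,\theta,f_L>0$. Let $b$, $t_d$ and $f_c$ vary so that $W=\min\{b,1/t_d,f_c\}\to\infty$ and $\log\log b=o(\log W)$. Then
\begin{equation}
\frac C{\log W}\ \longrightarrow\ \Lambda=\sup_{\tau>0}\ \frac1\tau\sum_{n=0}^N\binom Nn q(\tau)^n(1-q(\tau))^{N-n}\min\{1,\theta^2n^2\},
\end{equation}
where $q(\tau)=\frac k{k+a}(1-e^{-(k+a)\tau})$.
\end{theorem}

\subsection{Fixed Peak Rate}\label{secfixed}

We now fix $a,b,k,f_L$ and let $N$ and $\theta$ be arbitrary. In this subsection, implied constants depend only on $a,b,k,f_L$. For every input, the jumps of $B$ in $(0,T)$ belong to a Poisson process $\Pi$ of rate $\lambda=N(\kappa+b)$, formed by the ticks and the unthinned hits.

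The hits of one receptor have divergence $\int_0^T(x\log(x/b)-x+b)\,dt\le bT$ from a Poisson process of rate $b$. Hence $C\le Nb$, which settles the upper bound for $\theta>1/2$.

Let $\theta\le1/2$. Lemma~\ref{bank} with $\ell_0=0$ and $\ell_1=\min\{1,1/(N\theta)\}$ gives $I(X;Y)\le I(X;V)+I(B;V_0)$. Removing the boundary jumps at $0$ and $T$ from $V$ costs at most $2\log(N+1)$ nats. Restrict $V$ to $y>\epsilon$, and let $K$ be the kernel \eqref{gram} on these scales. Given the input, let $v$ be the remaining signal and $v'$ an independent copy. By Jensen's inequality over the noise, the divergence from pure noise is
\[
\E_{v,\xi}\log\E_{v'}e^{\langle v+\xi,v'\rangle-\|v'\|^2/2}\le\E_v\log\E_{v'}e^{\langle v,v'\rangle}.
\]
We have $\langle v,v'\rangle\le\sum_{t\in\Pi,\,t'\in\Pi'}K(t-t')$, where $\Pi'$ is an independent copy of $\Pi$. Since $\gamma^2\le1/2$, \eqref{gram} gives $\int(e^K-1)\le4\gamma^2\ell_1$. Two applications of the exponential formula for Poisson processes bound the divergence, uniformly in $\epsilon$, by
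\[
\lambda T\big(e^{4\lambda\gamma^2\ell_1}-1\big)=O(N^2\theta^2\ell_1T)=O(T\min\{N\theta,N^2\theta^2\}).
\]

For $V_0$, note that $\beta^2=O(\theta^2/\ell_1)$. If $N\theta\le1$, then $I(B;V_0)\le\beta^2N^2T/2=O(N^2\theta^2T)$. Otherwise we apply \eqref{F1} with $\Gamma=(\lfloor\theta B(m\ell_1)\rfloor)_m$. The increments of this integer sequence have mean modulus at most $1+\theta\lambda\ell_1=O(1)$, so they have bounded entropy. The sequence determines $B(t)$ with mean-square error $O(\theta^{-2})$. Thus $I(B;V_0)\le\log(N+1)+O(N\theta T)$. This completes the upper bound.

For the lower bound, let $t_d=0$ and $f_c=\infty$. In slot $j$, of length $\tau\le1$, TX sends $u=b(1+\varepsilon_j)/2$ with independent fair signs $\varepsilon_j$. Let $R_j$ be the integral of $Y/(\Delta\tau)$ over the second half of the slot, minus that over the first half. By scale invariance of $df/|f|$, its noise variance is $O(\theta^{-2})$. Its signal part is $\int\tau^{-1}\min\{t,\tau-t\}\,dB$, with $t$ measured from the start of the slot. This is bounded in modulus by the number of points of $\Pi$ in the slot.

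Given the past of the input and the receptors, and given $\varepsilon_j$, the mean of $B$ has derivative $(N-B(j\tau))(a+u)-kB(j\tau)+O(N\tau)$ during the slot. Hence
\[
\E[\varepsilon_jR_j\mid\text{past}]=\tfrac18b\tau(N-B(j\tau))+O(N\tau^2).
\]
The number $N-B(j\tau)$ is at least the number of free receptors under the constant input $b$, whose long-run average is $Nk/(\kappa+b)$. Let $\tau$ be at most a small constant $\tau_0$. By the martingale law of large numbers and the ergodic theorem, there are constants $c,c'>0$ such that, with probability tending to $1$ as $m\to\infty$,
\[
\sum_{j<m}\varepsilon_jR_j\ge cmN\tau,\qquad\sum_{j<m}R_j^2\le c'm(N\tau+N^2\tau^2+\theta^{-2}).
\]
Given the $R_j$, Hoeffding's inequality shows that an independent codeword reaches the correlation $cmN\tau$ with probability at most $\exp(-(cmN\tau)^2/(2\sum_jR_j^2))$. Random coding gives
\[
C\ge\frac{c^2}{2c'}\cdot\frac{N^2\tau}{N\tau+N^2\tau^2+\theta^{-2}}.
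\]
The choice $\tau=\tau_0/\max\{1,N\min\{1,\theta\}\}$ matches the upper bound, and we have proved the following.

\begin{theorem}\label{scaling}
Fix $a\ge0$ and $b,k,f_L>0$. There are $c_1,c_2>0$ such that, for all $N\ge1$ and $\theta>0$:
\begin{enumerate}
\item $C\le c_2\min\{N,N\theta,N^2\theta^2\}$ for every $t_d$ and $f_c$;
\item $C\ge c_1\min\{N,N\theta,N^2\theta^2\}$ if $t_d=0$ and $f_c=\infty$.
\end{enumerate}
\end{theorem}

\section{Results}

We now evaluate the coefficient $\Lambda$ of Theorem~\ref{main} without background ligands, i.e., for $a=0$. Let $n_\tau\sim\Bin(N,1-e^{-k\tau})$ be the number of free receptors a time $\tau$ after all were bound, so that $\Lambda=\sup_\tau\E\phi(n_\tau)/\tau$.

First, $\phi(n)\le\theta n$ gives $\Lambda\le Nk\theta$. With \eqref{easy}, this shows that $\Lambda=Nk$ if and only if $\theta\ge1$. The value $Nk$ is also the coefficient of $\log b$ in the noiseless formula of \cite{TE2}. Flicker noise therefore costs nothing at leading order exactly when $\Delta\ge2\pi\sqrt A$.

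Next, let $\theta<1$. Very frequent pulses bind one receptor at a time and yield the coefficient $Nk\theta^2$. This is optimal only when the noise is moderate:
\begin{equation}
\Lambda=Nk\theta^2\quad\text{if and only if}\quad\theta^2\ge\frac{N-1}{2N-1}.\label{second}
\end{equation}
To see this, note that $\frac d{d\tau}\E\phi(n_\tau)=k\,\E\,r(n_\tau)$, where $r(n)=(N-n)(\phi(n+1)-\phi(n))$. We have $r(0)=N\theta^2$ and $r(1)=(N-1)\min\{1-\theta^2,3\theta^2\}$. Under the condition in \eqref{second}, $r(1)\le r(0)$ and $r(n)=0$ for $2\le n\le N$, so the derivative never exceeds $Nk\theta^2$. Otherwise $r(1)>r(0)$, so the second derivative at $\tau=0$ is positive and $\Lambda>Nk\theta^2$. For a single receptor, $\Lambda=k\min\{1,\theta^2\}$ at every noise level.

A large sensor has many receptors, each of which makes a step far below the noise. In this regime,
\begin{equation}
\Lambda\sim Nk\theta=\frac{Nk\Delta}{2\pi\sqrt A}\qquad\text{as }\theta\to0\text{ and }N\theta\to\infty.\label{burstregime}
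\end{equation}
Indeed, $\tau=1/(Nk\theta)$ makes $\theta n_\tau\to1$ in probability, which attains the bound $\Lambda\le Nk\theta$ asymptotically. TX should thus bind about $1/\theta$ receptors per pulse. This gains a factor $1/\theta$ over signaling with single bindings.

If $N\theta\le1$, then $\E\phi(n_\tau)=\theta^2(N(N-1)q(\tau)^2+Nq(\tau))$. Therefore
\begin{equation}
0\le\Lambda-c_*kN(N-1)\theta^2\le Nk\theta^2,\qquad c_*=\max_{s>0}\frac{(1-e^{-s})^2}s\approx0.407 .
\end{equation}
The three orders $N$, $N\theta$ and $N^2\theta^2$ found here are the same as those in Theorem~\ref{scaling}.

Lastly, we translate these findings to the SiNW parameters of \cite{Kuscu2016}. At fixed bias, aspect ratio and electrolyte, $\Delta$ is inversely proportional to the gate area, and $A$ is proportional to the oxide trap density $N_{ot}$ divided by the area. At fixed receptor density, $N$ is proportional to the area. In the regime \eqref{burstregime}, $\Lambda$ then grows as $(\text{area}/N_{ot})^{1/2}$. Reducing the trap density helps until $\theta$ reaches $1$, and it has no further effect on $\Lambda$ after that.

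\section{Conclusion}

For the continuous-time model of Section II, we determined the leading term of the capacity at high time resolution, for every number of receptors and every flicker noise level. The transistor noise enters the coefficient only through $\theta$, and pulse-position signaling with a tuned burst size attains it. At a fixed peak rate, we determined the order of the capacity when the receptors and the flicker noise are the only impairments.

Theorem~\ref{main} is asymptotic, and its lower-order terms depend on $N$ and $\theta$. It concerns short links on which diffusion is much faster than unbinding, and it does not predict the capacity at the default distance of $250~\mu$m in \cite{Kuscu2016}. The upper bound of Theorem~\ref{scaling} holds at every distance. The second-order term, and the effects of feedback and ligand depletion, are not determined here.

\end{document}
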